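\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}{Remark}[section]

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\Abs{\lVert}{\rVert}
\DeclarePairedDelimiter\ket{\lvert}{\rangle}
\DeclarePairedDelimiter\bra{\langle}{\rvert}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}

\begin{document}

\title{Spectra and Power Traces of Non-Commuting Quantum States:\\ Dimension-Independent Sample Complexity}
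\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weak Schur sampling locates every eigenvalue of a quantum state $\rho$ to within $\eps$ from $\widetilde O(1/\eps^2)$ samples, in any dimension. Chen, Liu, and Wang used this to estimate $\tr(\rho^q)$. That measurement, however, says nothing about how the eigenbases of two states are related. In this paper, we determine, up to polylogarithmic factors, the sample complexity of spectra and power traces of matrices built from non-commuting states. Our results are the following.
\begin{itemize}
\item \emph{All} eigenvalues of $\rho-\sigma$, or of any fixed self-adjoint polynomial in unknown states, can be estimated to within $\eps$ using $O(\log(1/\eps)/\eps^2)$ samples and polynomial time. This is optimal up to the logarithm.
\item For $1<q<\infty$, the Schatten distance $\Abs{\rho-\sigma}_q$ has sample complexity $\Theta(1/\eps^2)$ if $q$ is an even integer and $\widetilde\Theta(1/\eps^{\frac{2q}{q-1}})$ otherwise. For $q=\infty$ it is $\widetilde\Theta(1/\eps^2)$.
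\item For positive real exponents with sum $q>1$, the trace $\tr(\rho_1^{a_1}\cdots\rho_k^{a_k})$ has sample complexity $\widetilde\Theta(1/\eps^{2/\beta})$, where $\beta=\min\{1,q-1,a_1,\dots,a_k\}$.
\item The spectrum of the partial transpose of a bipartite state has sample complexity $\widetilde\Theta(1/\eps^4)$, independent of both local dimensions.
\end{itemize}
The upper bounds use no representation theory. They come from treating the samples as a spin chain and measuring its transfer matrix.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Many properties of quantum states are functions of the eigenvalues of a Hermitian matrix. For entropies, the matrix is the state $\rho$ itself. For distances it is $\rho-\sigma$, for non-commutativity it is $i[\rho,\sigma]$, and for the Peres entanglement criterion \cite{Per96} it is the partial transpose $\rho^\Gamma$. The dimension $d$ is exponential in the number of qubits, so one wants to know which of these quantities can be estimated at a cost independent of $d$, and what that cost is.

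The first case is well understood. Liu and Wang \cite{LW25a} found a dimension-independent estimator of $\tr(\rho^q)$ for every $q>1$. Chen, Liu, and Wang \cite{CLW25} reduced its cost to $\widetilde O(1/\eps^{\max\{2,\frac{2}{q-1}\}})$ samples, using a general primitive. The Keyl--Werner measurement \cite{KW01}, analyzed as in \cite{OW17}, gives the eigenvalues of $\rho$ to within $\eps$ from $O(\log(1/\eps)/\eps^2)$ samples, whatever $d$ is.

This primitive depends on a symmetry. On $\rho^{\otimes n}$, the observables that are invariant under both permutations and unitaries all commute, so one measurement reads all of them. On $\rho^{\otimes n}\otimes\sigma^{\otimes n}$ the corresponding observables do not commute, and the known bounds are much weaker. For example, $\Abs{\rho-\sigma}_2$ can be estimated with $O(1/\eps^2)$ samples \cite{BOW19}. For general $q>1$, the best dimension-independent bound we know for $\Abs{\rho-\sigma}_q$ is $\widetilde O(1/\eps^{3q+2+\frac{2}{q-1}})$ \cite{LW25b}, whose exponent always exceeds $9$.

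In this paper, we show that the symmetry is not needed. The spectrum of any self-adjoint polynomial in several states can be estimated at the rate that \cite{CLW25} obtain for one state. The same method gives the optimal exponents for Schatten distances, for traces of products of real powers, and for the spectrum of the partial transpose.

\subsection{Main Results}

Throughout, errors are additive and the success probability is $2/3$. The exponents $q,a_1,\dots,a_k$ are constants. A tilde hides factors polylogarithmic in $1/\eps$, and also in $d$ when $d$ appears in the bound. A lower bound that does not mention $d$ holds once $d$ exceeds a suitable polynomial in $1/\eps$.

\paragraph{The case of polynomials.}
Our main result is a spectrum estimator for non-commuting states.

\begin{theorem}[Spectrum of a polynomial, informal version of Theorems~\ref{thm:spec} and~\ref{thm:spec-lb}]\label{thm:i-spec}
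Let $P$ be a fixed self-adjoint non-commutative polynomial. Using $O(\log(1/\eps)/\eps^2)$ samples of unknown states $\rho_1,\dots,\rho_k$, one can estimate the whole sorted spectrum of $P(\rho_1,\dots,\rho_k)$, with multiplicities, to within $\eps$ in every entry. Already for $P=\rho_1-\rho_2$, this requires $\Omega(1/\eps^2)$ samples.
\end{theorem}

If the absolute values of the coefficients of $P$ sum to $\gamma$, then $\eps$ is replaced by $\eps/\gamma$. Consider, for instance, a quasi-probability mixture $\sum_j c_j\rho_j$ of the kind used in error mitigation. Its entire spectrum costs only a logarithmic factor more than the usual $\gamma^2/\eps^2$ samples for one expectation value.

\paragraph{The case of distances.}
For Schatten distances, the answer depends on whether the order is an even integer.

\begin{theorem}[Schatten distances, informal version of Theorems~\ref{thm:dist} and~\ref{thm:dist-lb}]\label{thm:i-dist}
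The sample complexity of estimating $\Abs{\rho-\sigma}_q$ is $\Theta(1/\eps^2)$ for even integers $q$, is $\widetilde\Theta(1/\eps^2)$ for $q=\infty$, and is $\widetilde\Theta(1/\eps^{\frac{2q}{q-1}})$ for every other $q>1$.

The sample complexity of estimating $\tr\abs{\rho-\sigma}^q$ is $\Theta(1/\eps^2)$ for $q\ge2$, is $\widetilde\Theta(1/\eps^{\frac2{q-1}})$ for $1<q<2$, and is $\widetilde\Theta((d/\eps)^{2/q})$ for $0<q<1$.
\end{theorem}

For $\Abs{\rho-\sigma}_3$, for example, the exponent falls from $12$ in \cite{LW25b} to the optimal value $3$.

\paragraph{The case of products.}
The direct generalization of $\tr(\rho^q)$ gives each factor its own state and its own exponent.

\begin{theorem}[Products of powers, informal version of Theorems~\ref{thm:prod} and~\ref{thm:prod-lb}]\label{thm:i-prod}
Let $a_1,\dots,a_k>0$ have sum $q>1$, and let $\beta=\min\{1,q-1,a_1,\dots,a_k\}$. The sample complexity of estimating $\tr(\rho_1^{a_1}\cdots\rho_k^{a_k})$ is $\widetilde\Theta(1/\eps^{2/\beta})$. When $\beta=1$ it is $\Theta(1/\eps^2)$.
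\end{theorem}

\paragraph{The case of the partial transpose.}
The trace norm of $\rho^\Gamma$ can grow with the dimension, so Theorem~\ref{thm:i-spec} does not apply to it. Its spectrum still has a dimension-independent estimator, with a different optimal exponent.

\begin{theorem}[Partial transpose, informal version of Theorems~\ref{thm:pt} and~\ref{thm:pt-lb}]\label{thm:i-pt}
All eigenvalues of $\rho^\Gamma$ can be estimated to within $\eps$ using $O(\log^2(1/\eps)/\eps^4)$ samples of $\rho$. Estimating only the smallest eigenvalue requires $\Omega(1/\eps^4)$ samples, even if $\rho$ is pure.
\end{theorem}

In particular, one test on $\widetilde O(1/\eps^4)$ samples detects the entanglement of every state with $\lambda_{\min}(\rho^\Gamma)\le-\eps$.

\begin{remark}[Time efficiency]
The estimators in Theorems~\ref{thm:i-spec}--\ref{thm:i-prod} use $\poly(n)\cdot\log d$ gates, where $n$ is the number of samples (Section~\ref{sec:time}). We make no such claim for Theorem~\ref{thm:i-pt}.
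\end{remark}

Table~\ref{tab} lists the bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\caption{Sample complexity bounds proved in this paper.}\label{tab}
\begin{tabular}{llll}
\toprule
Quantity & Range & Upper bound & Lower bound\\
\midrule
Spectrum of $P(\rho_1,\dots,\rho_k)$ & & $O(\eps^{-2}\log\frac1\eps)$ & $\Omega(\eps^{-2})$ for $\rho_1-\rho_2$\\
$\Abs{\rho-\sigma}_q$ & $q=\infty$ & $O(\eps^{-2}\log\frac1\eps)$ & $\Omega(\eps^{-2})$\\
 & $q=2,4,6,\dots$ & $O(\eps^{-2})$ & $\Omega(\eps^{-2})$\\
 & other $q>1$ & $O(\eps^{-2q/(q-1)})$ & $\widetilde\Omega(\eps^{-2q/(q-1)})$\\
$\tr\abs{\rho-\sigma}^q$ & $q\ge2$ & $O(\eps^{-2})$ & $\Omega(\eps^{-2})$\\
 & $1<q<2$ & $O(\eps^{-2/(q-1)})$ & $\widetilde\Omega(\eps^{-2/(q-1)})$\\
 & $0<q<1$ & $O((d/\eps)^{2/q})$ & $\widetilde\Omega((d/\eps)^{2/q})$\\
$\tr(\rho_1^{a_1}\cdots\rho_k^{a_k})$ & $\sum_j a_j>1$ & $O(\eps^{-2/\beta})$ & $\widetilde\Omega(\eps^{-2/\beta})$\\
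Spectrum of $\rho^\Gamma$ & & $O(\eps^{-4}\log^2\frac1\eps)$ & $\Omega(\eps^{-4})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Techniques}

\paragraph{Upper bounds.}
Following \cite{KLL+17}, we represent the target matrix as $\Delta=\omega_+-\omega_-$, where each sample is a quantum register together with a classical sign. The spectrum is encoded in $\chi(t)=\tr(e^{it\Delta}-I)$. To notice a single eigenvalue at resolution $\eps$, we want $\chi(t)$ to within a small constant for $t$ up to about $1/\eps$.

Density matrix exponentiation \cite{LMR14,KLL+17} spends about $t^2$ samples to apply $e^{it\Delta}$ to one further sample. This yields one noisy bit about $\chi'(t)$. Averaging such bits to the required accuracy would take about $1/\eps^4$ samples for a single value of $\chi$.

We instead take the \emph{trace} over the target register. Let $Z_l$ be the sign of sample $l$, and let $S_{0l}$ swap that sample with a formal register $0$. Our estimator is
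\[
T(t)=\tr_0\Bigl[\prod_{l=1}^n\Bigl(I+\frac{it}{n}Z_lS_{0l}\Bigr)-I\Bigr].
\]
Up to the signs and an additive constant, this is the transfer matrix of the Heisenberg chain \cite{Fad96}. The trace has $d$ terms, but any single swap absorbs it. Each sample therefore has influence $O(t/n)$ when $t\le\sqrt n$, and the mean squared error is $O(t^2/n)$ in every dimension. In effect, every sample is the target of the exponentiation driven by the later samples, and these $n$ experiments are added coherently.

Fourier inversion now gives about $1/\eps$ observables, each counting the eigenvalues above one threshold. They need not commute, and measuring them on separate batches would lose a factor $1/\eps$. By Parseval's identity, however, the \emph{sum} of their mean squared errors is small. A quantum union bound then lets us measure all of them on one batch and round the outcomes to integers.

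For $\rho^\Gamma$ we use the partial transpose of $T(t)$. Its variance is controlled by the Hilbert--Schmidt norm, which the partial transpose preserves.

\paragraph{Lower bounds.}
We perturb the maximally mixed state along Haar-random orthogonal directions. The sizes of the perturbations are drawn from one of two distributions with $O(\log d)$ equal moments. Changing one direction at a time shows that order $d^2$ samples cannot tell the two ensembles apart. For the partial transpose, we use a pure state with one large Schmidt coefficient. Eigenvalues of order $\eps^2$ in its marginal become eigenvalues of order $\eps$ in $\rho^\Gamma$, which explains the exponent $4$.

\subsection{Related Work}

Since \cite{CLW25}, the single-state problems have seen improved spectrum estimators \cite{PSTW26,BST26}, improved entropy estimators \cite{CW26}, and nearly quadratic lower bounds \cite{FOW26,Wan26}. We claim no novelty for the case $k=1$ of Theorem~\ref{thm:i-prod}. Our hard instances follow the moment-matching method \cite{LNS99,WY16}, which Wang \cite{Wan26} developed into a general framework for quantum states. We include a short proof of the form that we need. The special role of even orders is familiar from classical norm estimation \cite{LNS99}.

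For several states, traces of integer monomials are estimated by cyclic shifts \cite{EAO+02}. Averages of such observables are quantum U-statistics \cite{GB10}, used in \cite{BOW19} for $\Abs{\rho-\sigma}_2$. Our estimator for even $q$ extends that one. The closest recent work is the optimal trace distance estimator of Chen, Gao, and Wang \cite{CGW26}, which also applies permutation observables to samples labeled by a bit. It treats $q=1$, where a dependence on the dimension or rank is unavoidable. Rank-dependent estimators of $\tr(\rho^a\sigma^{1-a})$ appear in \cite{BGW25}.

Horodecki and Ekert \cite{HE02} access the spectrum of $\rho^\Gamma$ through a physical approximation of the transpose, at a cost that grows with the dimension. Individual moments of $\rho^\Gamma$ can be measured directly \cite{Car05}. We are not aware of an earlier $\poly(1/\eps)$ bound for its spectrum. Finally, locating eigenvalues through a Fourier approximation of a step function is a known technique in phase estimation \cite{LT22}.

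\subsection{Discussion}

We have determined the exponent of $1/\eps$ for every problem in Table~\ref{tab}. Several questions remain.
\begin{enumerate}
\item Is the logarithm in Theorem~\ref{thm:i-spec} necessary? What are the exact logarithmic factors in the other rows?
\item Can $\lambda_{\min}(\rho^\Gamma)$ be estimated in time $\poly(1/\eps,\log d)$?
\item How many samples are needed to learn a pair $(\rho,\sigma)$ in operator norm, up to a common unitary?
\end{enumerate}

\section{Preliminaries}

\subsection{Notations}

The eigenvalues of a Hermitian matrix $M$ are $\lambda_1(M)\ge\dots\ge\lambda_d(M)$. We write $\Abs{\cdot}_q$ for the Schatten norm, $\Abs{\cdot}$ for the operator or vector norm, and $\Re O=(O+O^\dagger)/2$. Positive constants $c,C$ may depend on the exponents, but never on $d$, $n$ or $\eps$. We assume that $\eps$ is sufficiently small. Any constant success probability can be reached by taking medians.

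\subsection{Basics in quantum computing}\label{sec:basics}

Let $\omega=\omega_1\otimes\dots\otimes\omega_N$ be the state of the samples, and let $\ket\Omega=\bigotimes_l\ket{\Omega_l}$ be a purification. We use the Hilbertian seminorm
\[
\Abs{O}_\omega^2=\tfrac12\bigl(\Abs{O\ket\Omega}^2+\Abs{O^\dagger\ket\Omega}^2\bigr).
\]
For a scalar $z$, measuring $\Re O$ estimates $\Re z$ with root mean squared error at most $\Abs{O-z}_\omega$.

Let $P_l=\proj{\Omega_l}$ and $\mathcal E_l(O)=\tr_l(\omega_lO)\otimes I_l$. Then $P_lO\ket\Omega=\mathcal E_l(O)\ket\Omega$. In particular, $(I-P_l)O\ket\Omega=0$ if $O$ does not act on sample $l$. The projectors
\[
\Pi_J=\prod_{l\in J}(I-P_l)\prod_{l\notin J}P_l,\qquad J\subseteq[N],
\]
are mutually orthogonal and sum to $I$. This gives two forms of the Hoeffding decomposition (cf.\ \cite{GB10}):
\begin{equation}\label{eq:hoeff}
\Abs{(O-\tr(\omega O))\ket\Omega}^2=\sum_{J\ne\emptyset}\Abs{\Pi_JO\ket\Omega}^2=\sum_{j=1}^N\Abs{(I-P_j)\,\mathcal E_1\cdots\mathcal E_{j-1}(O)\ket\Omega}^2.
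\end{equation}

\begin{fact}[Holevo--Helstrom, {\cite[Theorem 3.4]{Wat18}}]\label{fact:hel}
Two equally likely states at trace distance $\delta$ can be distinguished with probability at most $(1+\delta)/2$.
\end{fact}

\begin{fact}[Random purification, \cite{TWZ25}]\label{fact:pur}
For all $n$ and $d$, there is a channel that, for every state $\tau$ on $\mathbb C^d$, maps $\tau^{\otimes n}$ to $\E_\psi\proj{\psi}^{\otimes n}$. Here $\ket\psi\in\mathbb C^d\otimes\mathbb C^d$ is a Haar-random purification of $\tau$.
\end{fact}

\subsection{Signed states}

A \emph{signed sample of $\Delta$} is a state $\proj0\otimes\omega_++\proj1\otimes\omega_-$ on $\mathbb C^2\otimes\mathbb C^d$ with $\omega_+-\omega_-=\Delta$. Its sign is the observable $Z=\proj0-\proj1$. Necessarily $\Abs\Delta_1\le1$. An ordinary sample is the case $\omega_-=0$.

\begin{lemma}[Cf.\ \cite{KLL+17}]\label{lem:signed}
Let $P=\sum_wc_w\rho_{w_1}\cdots\rho_{w_{\abs w}}$ be a self-adjoint polynomial of degree $D$ without constant term, and let $\gamma=\sum_w\abs{c_w}$. A signed sample of $P/\gamma$ can be prepared from at most $D$ samples of the $\rho_j$.
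\end{lemma}

\begin{proof}
Choose $w$ with probability $\abs{c_w}/\gamma$. Let $p=\abs w$ and $\tau=\rho_{w_1}\otimes\dots\otimes\rho_{w_p}$. Apply the Hadamard test of $V=(c_w/\abs{c_w})S_{1p}\cdots S_{p-1,p}$ to $\tau$, where $S_{jl}$ swaps registers $j$ and $l$. Keep the outcome and register $p$. The Kraus operators are $(I\pm V)/2$, so the two branches differ by
\[
\tr_{1,\dots,p-1}\Re(V\tau)=\Re(c_w\rho_{w_1}\cdots\rho_{w_p})/\abs{c_w}.
\]
The average over $w$ is $\Re P/\gamma=P/\gamma$.
\end{proof}

\subsection{Basic approximation theory}

\begin{lemma}\label{lem:fourier}
For $a>0$, there are coefficients $\abs{c_m}\le C\abs m^{-1-a}$ such that $\abs x^a=\sum_{m\ne0}c_m(e^{imx}-1)$ on $[-1,1]$. The function $x$ has such an expansion with $\abs{c_m}\le C\abs m^{-3}$. If $\abs{c_m}\le C\abs m^{-1-a}$, $L\ge1$, $0\le s\le1$ and $s<a$, then
\begin{equation}\label{eq:tail}
\sum_{\abs m>L}\abs{c_m(e^{imx}-1)}\le C'\abs x^sL^{s-a}.
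\end{equation}
\end{lemma}

\begin{proof}
Let $\psi$ be smooth, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. The function $h(x)=\abs x^a(\psi(x)-\psi(2x))$ is smooth and compactly supported, and $\abs x^a\psi(x)=\sum_{j\ge0}2^{-ja}h(2^jx)$. Since $\hat h$ decays rapidly, the $m$-th Fourier coefficient of $\abs x^a\psi(x)$ on $[-\pi,\pi]$ is at most
\[
C\sum_{j\ge0}2^{-j(1+a)}\abs{\hat h(2^{-j}m)}\le C\abs m^{-1-a}.
\]
Subtracting the value of the series at $x=0$ gives the expansion. For the function $x$, use that $x\psi(x)$ is smooth. Finally, \eqref{eq:tail} follows from $\abs{e^{iz}-1}\le2\abs z^s$.
\end{proof}

For continuous $h$, let $E_K(h)$ be the error of its best uniform approximation on $[-1,1]$ by polynomials of degree at most $K$.

\begin{fact}[Duality, see \cite{LNS99,WY16}]\label{fact:dual}
There are probability measures $\mu_0,\mu_1$ on $[-1,1]$ with equal moments up to order $K$ and $\int h\,d\mu_1-\int h\,d\mu_0=2E_K(h)$.
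\end{fact}

\begin{fact}[Bernstein, \cite{Ber38}]\label{fact:bern}
If $p>0$ is not an even integer, then $E_K(\abs x^p)\ge cK^{-p}$ for all $K\ge1$.
\end{fact}

\begin{corollary}\label{cor:bern}
For non-integer $a>0$, let $h_a(x)=(1+x)^a+(1-x)^a$. Then $E_K(h_a)\ge cK^{-2a}$ for all large $K$.
\end{corollary}

\begin{proof}
Restrict to $[0,1]$. There $(1+x)^a$ is analytic, so it has polynomial approximations with exponentially small error. The substitution $1-x=y^2$ shows that the best error for $(1-x)^a$ on $[0,1]$ is at least $E_{2K}(\abs y^{2a})$. Now apply Fact~\ref{fact:bern}.
\end{proof}

\section{Transfer Matrices as Quantum Estimators}

\subsection{The mean squared error}

Let register $0$ be a formal copy of $\mathbb C^d$. We use three identities, all consequences of $\tr_l(S_{0l}Y_l)=Y_0$.
\begin{enumerate}
\item[(i)] If sample $l$ is a signed sample of $\Delta$, then $\mathcal E_l(Z_lS_{0l})$ is $\Delta$ acting on register $0$.
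\item[(ii)] If $R$ does not act on register $j$, then $\tr_0[S_{0j}R]$ is $R$ with register $0$ renamed $j$. In particular, it has the same operator norm as $R$.
\item[(iii)] If $G_1,\dots,G_p$ act only on register $0$, and $l_1,\dots,l_p$ are distinct, then
\begin{equation}\label{eq:cycle}
\tr_0[S_{0l_1}G_1\cdots S_{0l_p}G_p]=(G_1\otimes\dots\otimes G_p)W,
\end{equation}
where $W$ is a cyclic shift of the registers $l_1,\dots,l_p$.
\end{enumerate}
To check (iii), note that both sides have trace $\tr(Y_1G_1\cdots Y_pG_p)$ against $Y_1\otimes\dots\otimes Y_p$. We also use that an operator acting only on register $0$ can be moved cyclically under $\tr_0$.

Take $n$ signed samples of each of $\Delta_1,\dots,\Delta_k$, in this order, and put $N=kn$. For $t\in\mathbb R^k$, let $\theta_l=t_j/n$ when sample $l$ belongs to $\Delta_j$. Define
\[
T(t)=\tr_0\bigl[(I+i\theta_1Z_1S_{01})\cdots(I+i\theta_NZ_NS_{0N})-I\bigr],\qquad
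\chi(t)=\tr\bigl(e^{it_1\Delta_1}\cdots e^{it_k\Delta_k}-I\bigr).
\]

\begin{lemma}\label{lem:mse}
Let $v=\sum_jt_j^2/n=\sum_l\theta_l^2$. Then $\Abs{T(t)-\chi(t)}_\omega^2\le ve^{2v}$.
\end{lemma}

\begin{proof}
Write $T=T(t)$. Let $\Delta_{(l)}$ be the matrix represented by sample $l$, and let $B_l=I+i\theta_l\Delta_{(l)}$. Both $\Delta_{(l)}$ and $Z_lS_{0l}$ are Hermitian contractions. Hence $B_l$ and $I+i\theta_lZ_lS_{0l}$ have norm at most $\sqrt{1+\theta_l^2}\le e^{\theta_l^2/2}$.

\emph{Bias.} By (i), $\tr(\omega T)=\tr(B_1\cdots B_N-I)$. Moreover,
\[
\Abs{B_l-e^{i\theta_l\Delta_{(l)}}}_1\le\tfrac12\theta_l^2\tr(\Delta_{(l)}^2)\le\tfrac12\theta_l^2.
\]
Replacing the factors one at a time gives
\begin{equation}\label{eq:bias}
\abs{\tr(\omega T)-\chi(t)}\le\tfrac12ve^{v/2}.
\end{equation}

\emph{Variance.} Fix $j$. Let $B=B_1\cdots B_{j-1}$, acting on register $0$, and let $R=\prod_{l>j}(I+i\theta_lZ_lS_{0l})$. Then
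\[
\mathcal E_1\cdots\mathcal E_{j-1}(T)=\tr_0[BR-I]+i\theta_jZ_j\tr_0[S_{0j}RB].
\]
The first term does not act on sample $j$, so it contributes nothing to the $j$-th summand of the last sum in \eqref{eq:hoeff}. By (ii), the second term has norm $\abs{\theta_j}\Abs{RB}\le\abs{\theta_j}e^{v/2}$. Therefore
\[
\Abs{(T-\tr(\omega T))\ket\Omega}^2\le ve^v.
\]

The adjoint $T^\dagger$ has the same form, with the order of the samples and the signs of the $\theta_l$ reversed. It obeys the same bounds. Adding the variance and the squared bias gives $(v+v^2/4)e^v\le ve^{2v}$.
\end{proof}

\subsection{Measuring many observables on one batch}

The next lemma is a version of Gao's quantum union bound \cite{Gao15}. Its second half follows the Cauchy--Schwarz argument of \cite{OV22}.

\begin{lemma}\label{lem:joint}
Given Hermitian $O_1,\dots,O_R$ and $h>0$, there is a measurement with outcome $\hat z\in\mathbb R^R$ such that, for every state $\omega$ and every $z\in\mathbb R^R$,
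\[
\Pr\Bigl[\max_r\abs{\hat z_r-z_r}>h\Bigr]\le\frac5{h^2}\sum_r\Abs{O_r-z_r}_\omega^2.
\]
\end{lemma}

\begin{proof}
Let $\phi(x)=h^{-1/2}\cos(\frac{\pi x}{2h})$ on $[-h,h]$, and $\phi(x)=0$ elsewhere. Then $\Abs\phi_{L^2}=1$ and $\Abs{\phi'}_{L^2}=\pi/(2h)$. For $r=1,\dots,R$, attach a pointer by the isometry
\[
\ket u\mapsto\int\phi(x-O_r)\ket u\ket x\,dx.
\]
Let $\hat z$ be the measured positions of the pointers.

Projecting pointer $r$ onto $\phi(\cdot-z_r)$ acts on the system as $A_r=a(O_r-z_r)$, where $a(y)=\int\phi(x)\phi(x-y)\,dx\in[0,1]$. This pointer state is supported on $[z_r-h,z_r+h]$. So, with $\ket{u_r}=A_r\cdots A_1\ket\Omega$, the failure probability is at most $p=1-\Abs{u_R}^2$.

Put $D_r=I-A_r$ and $s=\sum_r\bra\Omega D_r\ket\Omega$. Since $0\le D_r\le I-A_r^2$, telescoping gives $\sum_r\bra{u_{r-1}}D_r\ket{u_{r-1}}\le p$. By the Cauchy--Schwarz inequality,
\[
\frac p2\le1-\Abs{u_R}\le\abs{1-\langle\Omega|u_R\rangle}=\Bigl|\sum_r\bra\Omega D_r\ket{u_{r-1}}\Bigr|\le\sqrt{sp}.
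\]
Thus $p\le4s$. The lemma follows because
\[
1-a(y)=\tfrac12\Abs{\phi-\phi(\cdot-y)}_{L^2}^2\le\frac{\pi^2y^2}{8h^2}.\qedhere
\]
\end{proof}

\subsection{From Fourier coefficients to the spectrum}

Fix $\eps\le1/10$ and $L=\lceil C_0\eps^{-2}\ln(1/\eps)\rceil$, where $C_0$ is a large absolute constant. We use the de la Vall\'ee Poussin kernel
\[
\kappa(x)=\frac1{2\pi}\sum_{\abs m\le L}\kappa_me^{imx}=\frac{4^L}{2\pi\binom{2L}L}\cos^{2L}\frac x2,
\qquad
\kappa_m=\frac{\binom{2L}{L+m}}{\binom{2L}L}=\prod_{j=1}^{\abs m}\Bigl(1-\frac{2j-1}{L+j}\Bigr)\le e^{-\frac{m^2}{2L}}.
\]
It is nonnegative and has integral $1$ over a period. The prefactor of the cosine is at most $L$. Hence, for $\eps\le\abs x\le\pi$,
\begin{equation}\label{eq:kernel}
\max\{\kappa(x),\abs{\kappa'(x)}\}\le L^2e^{-L\eps^2/8}\le\delta\coloneqq\eps^2/200.
\end{equation}
Given operators $T_m$ on a batch of samples, define the observables
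\[
O(y)=\Re\Bigl(\frac1{2\pi}\sum_{0<\abs m\le L}\frac{\kappa_me^{-imy}}{im}\,T_m\Bigr).
\]

\begin{algorithm}[ht]
\caption{$\texttt{PositiveSpectrum}(\eps)$}\label{alg}
\begin{algorithmic}[1]
\Require One batch of samples; operators $T_m$ that approximate $\tr(e^{imM}-I)$.
\Ensure Estimates of $\max\{\lambda_j(M),0\}$ for all $j$. Only the nonzero ones are listed.
\State Draw $\xi$ uniformly from $[0,1)$. Set $y_r\gets(r+\xi)\eps$ for $r=2,\dots,\lceil1/\eps\rceil$.
\State Measure all the $O(y_r)$ by Lemma~\ref{lem:joint} with $h=1/5$.
\State Round the $r$-th outcome to the nearest integer $K_r$.
\State \Return $\hat\lambda_j^+\gets\max(\{0\}\cup\{y_r:K_r\ge j\})$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:spec}
Let $M$ be Hermitian with $\abs{\tr M}\le1$ and $\tr(M^2)\le1$. Suppose that
\begin{equation}\label{eq:hyp}
\Abs{T_m-\tr(e^{imM}-I)}_\omega^2\le\frac{m^2}{4L}e^{\frac{3m^2}{4L}}\qquad\text{for }0<\abs m\le L.
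\end{equation}
Then two batches suffice to estimate all the $\lambda_j(M)$ simultaneously to within $8\eps$.
\end{lemma}

\begin{proof}
Let $\nu(y)$ be the number of eigenvalues greater than $y$, and let $f_y(x)=\int_0^x\kappa(s-y)\,ds$.

\emph{Step 1: $\tr f_y(M)$ counts eigenvalues.} Let $2\eps\le y\le1+2\eps$. Call an eigenvalue large if it exceeds $y-\eps$. Since $\tr(M^2)\le1$, there are at most $\eps^{-2}$ large eigenvalues, and their sum is at most $1/\eps$. Each of them has $0\le f_y(\lambda)\le1$. If $\lambda>y+\eps$, then $f_y(\lambda)\ge1-2\pi\delta$ by \eqref{eq:kernel}.

For any other eigenvalue $\lambda$, every $s$ between $0$ and $\lambda$ satisfies $\eps\le\abs{s-y}\le\pi$. Taylor's theorem and \eqref{eq:kernel} give $\abs{f_y(\lambda)-\kappa(y)\lambda}\le\delta\lambda^2/2$. The sum of these eigenvalues has absolute value at most $1+1/\eps$. Their total contribution therefore has absolute value at most $\delta(3/2+1/\eps)$. Altogether,
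\begin{equation}\label{eq:count}
\nu(y+\eps)-\tfrac1{20}\le\tr f_y(M)\le\nu(y-\eps)+\tfrac1{20}.
\end{equation}

\emph{Step 2: the total error is small.} Integrating the Fourier series of $\kappa$ gives the real number
\[
z(y)\coloneqq\tr f_y(M)-\frac{\tr M}{2\pi}=\frac1{2\pi}\sum_{0<\abs m\le L}\frac{\kappa_me^{-imy}}{im}\tr(e^{imM}-I).
\]
By Parseval's identity and \eqref{eq:hyp},
\[
\int_{-\pi}^\pi\Abs{O(y)-z(y)}_\omega^2\,dy\le\frac1{2\pi}\sum_{m\ne0}\frac{e^{-m^2/(4L)}}{4L}\le\frac1{2\pi\sqrt L}.
\]
Hence $\E_\xi\sum_r\Abs{O(y_r)-z(y_r)}_\omega^2\le1/(2\pi\eps\sqrt L)$. By Lemma~\ref{lem:joint}, all outcomes are within $1/5$ of the $z(y_r)$, except with probability $20/(\eps\sqrt L)\le1/6$.

\emph{Step 3: rounding.} On this event, since $\frac1{20}+\frac1{2\pi}+\frac15<\frac12$, \eqref{eq:count} gives
\[
\nu(y_r+\eps)\le K_r\le\nu(y_r-\eps)\qquad\text{for all }r.
\]
If $K_r\ge j$, then $\lambda_j>y_r-\eps$. So $\hat\lambda_j^+\le\max\{\lambda_j,0\}+\eps$. Conversely, if $\lambda_j>4\eps$, then some $y_r$ lies in $[\lambda_j-2\eps,\lambda_j-\eps)$, and for it $K_r\ge j$. Thus $\abs{\hat\lambda_j^+-\max\{\lambda_j,0\}}\le4\eps$ for all $j$.

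Finally, run Algorithm~\ref{alg} for $-M$ on a second batch, using $T_{-m}$ in place of $T_m$. Combine the results by
\[
\lambda_j(M)=\max\{\lambda_j(M),0\}-\max\{\lambda_{d+1-j}(-M),0\}.\qedhere
\]
\end{proof}

\subsection{Time efficiency}\label{sec:time}

Expand the product defining $T(t)$ according to its first nontrivial factor, and apply (ii). This gives
\[
T(t)=\sum_{j=1}^Ni\theta_jZ_j\prod_{l>j}(I+i\theta_lZ_lS_{jl}).
\]
Each factor equals $\sqrt{1+\theta_l^2}\,\exp(i\arctan(\theta_l)Z_lS_{jl})$. So $T(t)$ is a linear combination of $N$ unitaries with total weight at most $e^{v/2}\sum_j\abs{t_j}$. Each unitary consists of one $Z$ gate and at most $N$ partial swaps.

It follows that every observable $O$ in Sections~\ref{sec:poly}--\ref{sec:prod} is a combination of $\poly(n)$ unitaries of size $\poly(n)\cdot\log d$, with total weight $\poly(n)$. For $O(y)$, the factor $\kappa_m$ cancels $e^{v/2}$. The other observables either have $v=O(1)$ or are averages of signed cyclic shifts. Standard Hamiltonian simulation \cite{GSLW19} then implements $e^{isO}$, for $\abs s\le\poly(n)$ and with inverse-polynomial error, using $\poly(n)\cdot\log d$ gates.

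A single observable is measured by phase estimation. For Lemma~\ref{lem:joint}, put each pointer on a circle of length $\Lambda=\poly(n)$ larger than $2\Abs{O_r}+1$. This does not change the outcome distribution. Keeping only its $Q$ lowest Fourier modes changes the pointer state by $O(\Lambda/Q)$, since $\Abs{\phi'}_{L^2}=O(1)$. In the Fourier basis, the coupling is controlled evolution under $O_r$. The position is sampled by a random shift followed by a quantum Fourier transform. The errors add over the $O(1/\eps)$ pointers, so $Q=\poly(n)$ suffices.

\section{Hard Instances}

Let $1\le\ell\le d/2$ and $0<\eta\le1$. Let $U$ be a unitary on $\mathbb C^d$, and let $A=\diag(x_1,\dots,x_\ell,0,\dots,0)$ with $x_j\in[-1,1]$. Define a state on $\mathbb C^2\otimes\mathbb C^d$ by
\[
\rho_{U,A}=\frac{I+\eta\,Z\otimes UAU^\dagger}{2d}.
\]

\begin{lemma}\label{lem:hard}
Let $\mu_0,\mu_1$ be probability measures on $[-1,1]$ with equal moments up to order $K\ge0$. Let $\bar\rho_b=\E\rho_{U,A}^{\otimes n}$, where $U$ is Haar-random and the $x_j$ are independent with law $\mu_b$. If $n\le d^2/(50\eta^2)$, then
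\[
\tfrac12\Abs{\bar\rho_0-\bar\rho_1}_1\le\tfrac14\,\ell\,5^{-K}.
\]
\end{lemma}

\begin{proof}
Change the law of one $x_j$ at a time. Condition on $x_i$ and on the $i$-th column of $U$, for all $i\in[\ell]\setminus\{j\}$. The $j$-th column $u$ is then uniform on the unit sphere of a subspace $\mathcal V$ of dimension $D\ge d/2$. The state is $\tau+x_jH_u$, where $H_u=\eta Z\otimes\proj u/(2d)$ is traceless. Here $\tau$ is a fixed state that acts as $I/(2d)$ on $\mathbb C^2\otimes\mathcal V$. Expand
\[
\E_u(\tau+xH_u)^{\otimes n}=\sum_{p=0}^nx^pM_p,\qquad M_p=\sum_{\abs J=p}\E_uH_u^{\otimes J}\otimes\tau^{\otimes([n]\setminus J)}.
\]
The Cauchy--Schwarz inequality gives $\Abs{M_p}_1^2\le\tr(M_p(\tau^{-1})^{\otimes n}M_p)$, with the inverse taken on the support. Terms with two different sets $J$ vanish, because $\tr H_u=0$. For an independent copy $u'$ of $u$,
\[
\tr(H_u\tau^{-1}H_{u'})=\frac{\eta^2}d\abs{\langle u|u'\rangle}^2,\qquad
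\E\abs{\langle u|u'\rangle}^{2p}=\binom{D+p-1}p^{-1}\le\frac{p!}{D^p}.
\]
Therefore
\[
\Abs{M_p}_1^2\le\binom np\Bigl(\frac{\eta^2}{dD}\Bigr)^pp!\le\Bigl(\frac{2n\eta^2}{d^2}\Bigr)^p\le25^{-p}.
\]
Moments of order at most $K$ agree, and the others differ by at most $2$. So one change costs at most $\sum_{p>K}5^{-p}=5^{-K}/4$ in trace distance.
\end{proof}

\begin{corollary}\label{cor:hard}
Let $h$ be continuous with $E_K(h)\ge cK^{-p}$ for all large $K$, and let $\ell=\lfloor d/2\rfloor$. Suppose that a real quantity $Y(U,A)$ satisfies $\E_U(Y-\tr h(A)/d)^2\le C/d$ for every $A$. Then, for large $d$, estimating $Y$ to within $c'/\log^pd$ requires more than $d^2/(50\eta^2)$ samples of $\rho_{U,A}$.
\end{corollary}

\begin{proof}
Take $K=\lceil\log_5d\rceil$ and the measures of Fact~\ref{fact:dual}. The two means of $\tr h(A)/d$ differ by at least $\frac23E_K(h)$. In each ensemble, $Y$ has mean squared distance $O(1/d)$ from the corresponding mean. So it lies within $E_K(h)/10$ of that mean with probability at least $0.99$. An estimator with error $E_K(h)/10$ therefore identifies the ensemble with probability at least $0.65$. With at most $d^2/(50\eta^2)$ samples, Lemma~\ref{lem:hard} and Fact~\ref{fact:hel} bound this probability by $9/16$.
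\end{proof}

\section{The Case of Polynomials}\label{sec:poly}

\subsection{Upper bound}

A constant term only shifts the spectrum, so we omit it.

\begin{theorem}\label{thm:spec}
From $O(\log(1/\eps)/\eps^2)$ signed samples of $\Delta$, one can output $\hat\lambda$ with $\max_j\abs{\hat\lambda_j-\lambda_j(\Delta)}\le\eps$.

For $P$, $D$ and $\gamma$ as in Lemma~\ref{lem:signed}, and $\eps\le\gamma/2$, the same guarantee holds for the spectrum of $P(\rho_1,\dots,\rho_k)$ using $O(D\gamma^2\log(\gamma/\eps)/\eps^2)$ samples in total. The implied constants are absolute.
\end{theorem}

\begin{proof}
Use batches of $n=4L$ signed samples, and let $T_m=T(m)$. Lemma~\ref{lem:mse} with $v=m^2/(4L)$ gives \eqref{eq:hyp}. Since $\Abs\Delta_1\le1$, Lemma~\ref{lem:spec} applies with $M=\Delta$. Replacing $\eps$ by $\eps/8$ proves the first statement. For the second, apply the first to $P/\gamma$ with precision $\eps/\gamma$.
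\end{proof}

\subsection{Lower bound}

\begin{theorem}\label{thm:spec-lb}
Estimating $\lambda_1(\rho-\sigma)$ to within $\eps$ requires $\Omega(1/\eps^2)$ samples. The same holds for $\Abs{\rho-\sigma}_q$ with $1\le q\le\infty$, for $\tr\abs{\rho-\sigma}^q$ with $q>0$, and for $\tr(\rho^q)$ with $q>1$.
\end{theorem}

\begin{proof}
This is the usual two-point argument (cf.\ \cite{CLW25}). Take $\rho=\diag(x,1-x)$ and $\sigma=I/2$. Each quantity has a nonzero derivative at $x=3/4$, so an estimator distinguishes $x=3/4\pm C\eps$. These states are coins at squared Hellinger distance $O(\eps^2)$.
\end{proof}

\section{The Case of Distances}

\subsection{Upper bound}

The next theorem applies to $\Delta=(\rho-\sigma)/2$. By Lemma~\ref{lem:signed}, it applies equally to any fixed self-adjoint polynomial without constant term.

\begin{theorem}\label{thm:dist}
The following numbers of signed samples of $\Delta$ suffice for error $\eps$.
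\begin{enumerate}
\item For $\tr\abs\Delta^q$: $O(1/\eps^{\max\{2,\frac2{q-1}\}})$ if $q>1$, and $O((d/\eps)^{2/q})$ if $0<q<1$.
\item For $\Abs\Delta_q$: $O(\log(1/\eps)/\eps^2)$ if $q=\infty$, $O(1/\eps^{\frac{2q}{q-1}})$ if $1<q<\infty$, and $O(1/\eps^2)$ if $q$ is an even integer.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Power traces.} Suppose we know a number $b\ge\max\{\Abs\Delta,n^{-1/2}\}$. With the coefficients of Lemma~\ref{lem:fourier} for $a=q$, we measure
\[
O=\Re\Bigl(b^q\sum_{0<\abs m\le b\sqrt n}c_mT(m/b)\Bigr).
\]
Every term has $v\le1$. By Lemma~\ref{lem:mse}, replacing $T$ by $\chi$ costs at most
\begin{equation}\label{eq:noise}
Cb^{q-1}n^{-1/2}\sum_{0<\abs m\le b\sqrt n}\abs{mc_m}
\end{equation}
in $\Abs\cdot_\omega$. For $q>1$ the sum is bounded. By \eqref{eq:tail} with $s=1$ and by $\Abs\Delta_1\le1$, the omitted frequencies contribute at most $Cn^{(1-q)/2}$. Hence
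\begin{equation}\label{eq:power}
\Abs{O-\tr\abs\Delta^q}_\omega\le C\bigl(b^{q-1}n^{-1/2}+n^{(1-q)/2}\bigr).
\end{equation}
Taking $b=1$ proves the claim for $q>1$.

For $q<1$ and $b=1$, \eqref{eq:noise} is at most $Cn^{-q/2}$. By \eqref{eq:tail} with $s=0$, the omitted frequencies contribute at most $Cdn^{-q/2}$. This proves the claim for $q<1$.

\emph{Norms.} The case $q=\infty$ follows from Theorem~\ref{thm:spec}. For finite $q$, put $u=\Abs\Delta_q$. It suffices to find $y\ge0$ with
\begin{equation}\label{eq:root}
\abs{y^q-u^q}\le C\eps(u+\eps)^{q-1}.
\end{equation}
Indeed, if $\abs{y-u}>\eps$, then $\max\{y,u\}\ge(u+\eps)/2$. Since $\abs{y^q-u^q}\ge\abs{y-u}\max\{y,u\}^{q-1}$, \eqref{eq:root} gives $\abs{y-u}=O(\eps)$.

For general $q>1$, first use Theorem~\ref{thm:spec} to find $b$ with $\Abs\Delta+\eps\le b\le\Abs\Delta+3\eps$. Then measure $O$ on $n=\lceil\eps^{-2q/(q-1)}\rceil$ fresh samples, and let $y^q$ be the positive part of the outcome. Since $b\le u+3\eps$, \eqref{eq:power} and Markov's inequality give \eqref{eq:root}. The second stage dominates the cost.

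For even $q$, take $n=\lceil\eps^{-2}\rceil\ge q$ and measure the real part of
\[
V=\binom nq^{-1}\sum_{l_1<\dots<l_q}\tr_0[Z_{l_1}S_{0l_1}\cdots Z_{l_q}S_{0l_q}].
\]
Its mean is $\tr(\Delta^q)=u^q$. Fix $J$ with $\abs J=p\ge1$. Only terms whose indices include $J$ contribute to $\Pi_JV\ket\Omega$, and they form a fraction at most $(q/n)^p$ of all terms. By (i) and \eqref{eq:cycle}, averaging such a term over the samples outside $J$ leaves an operator of norm at most $\Abs\Delta^{q-p}\le u^{q-p}$. The same holds for $V^\dagger$. So \eqref{eq:hoeff} gives
\[
\Abs{V-u^q}_\omega^2\le\sum_{p=1}^qn^p(q/n)^{2p}u^{2(q-p)}\le C\eps^2(u+\eps)^{2q-2},
\]
which again implies \eqref{eq:root}.
\end{proof}

\subsection{Lower bound}

The bounds $\Omega(1/\eps^2)$ are in Theorem~\ref{thm:spec-lb}. The remaining ones are as follows.

\begin{theorem}\label{thm:dist-lb}
Let $q>0$ not be an even integer. The following hold even if $\sigma$ is known.
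\begin{enumerate}
\item If $q>1$, estimating $\tr\abs{\rho-\sigma}^q$ requires $\widetilde\Omega(1/\eps^{\frac2{q-1}})$ samples, and estimating $\Abs{\rho-\sigma}_q$ requires $\widetilde\Omega(1/\eps^{\frac{2q}{q-1}})$ samples.
\item If $q<1$ and $d$ is large, estimating $\tr\abs{\rho-\sigma}^q$ requires $\Omega((d/\eps)^{2/q}/\log^2d)$ samples.
\end{enumerate}
\end{theorem}

\begin{proof}
We work in dimension $2d$, which changes only constants. Take $\rho=\rho_{U,A}$, $\sigma=I/(2d)$, and $Y=\tr\abs A^q/d\in[0,1]$. Then
\[
\tr\abs{\rho-\sigma}^q=(2d)^{1-q}\eta^qY.
\]
By Fact~\ref{fact:bern} and Corollary~\ref{cor:hard}, estimating $Y$ to within $c'/\log^qd$ requires $\Omega(d^2/\eta^2)$ samples.

For $q>1$, set $\eta=1$. An estimate of the power trace gives $Y$ to within $\eps(2d)^{q-1}$, so we may take $d=\lfloor c(\eps\log^q(1/\eps))^{-1/(q-1)}\rfloor$. An estimate of the norm gives $Y^{1/q}$ to within $\eps(2d)^{1-1/q}$. After clipping to $[0,1]$, it gives $Y$ to within $q$ times that error. So we may take $d=\lfloor c(\eps\log^q(1/\eps))^{-q/(q-1)}\rfloor$.

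For $q<1$, set $\eta^q=\eps(2d)^{q-1}\log^qd/c'$. This is at most $1$ for large $d$, and $d^2/\eta^2=\Omega((d/\eps)^{2/q}/\log^2d)$.
\end{proof}

\section{The Case of Products}\label{sec:prod}

In this section, $a_1,\dots,a_k>0$ have sum $q>1$. We write $F=\tr(\rho_1^{a_1}\cdots\rho_k^{a_k})$ and $\beta=\min\{1,q-1,a_1,\dots,a_k\}$.

\subsection{Upper bound}

\begin{theorem}\label{thm:prod}
$F$ can be estimated to within $\eps$ using $O(1/\eps^{2/\beta})$ samples of each state.
\end{theorem}

\begin{proof}
Let $L=\sqrt n$. Expand $x^{a_j}$ on $[0,1]$ by Lemma~\ref{lem:fourier}, using the expansion of $x$ when $a_j=1$. Let $g_j$ be the sum of the terms with $\abs m\le L$, and let $b_j=\min\{a_j,1\}$. Write $g_j(x)=\sum_{\abs m\le L}\gamma_{j,m}e^{imx}$. Then $\sum_m\gamma_{j,m}=0$, and the coefficient bounds give
\begin{equation}\label{eq:g}
\sum_m\abs{\gamma_{j,m}}\le C,\qquad\sum_m\abs{m\gamma_{j,m}}\le CL^{1-b_j},\qquad\abs{g_j(x)}\le Cx^{b_j}.
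\end{equation}
The last inequality uses $\abs{e^{imx}-1}\le\min\{2,\abs mx\}$. Put $G=\tr(g_1(\rho_1)\cdots g_k(\rho_k))$ and
\[
O=\sum_{\abs{m_1},\dots,\abs{m_k}\le L}\gamma_{1,m_1}\cdots\gamma_{k,m_k}\,T(m_1,\dots,m_k).
\]

\emph{Noise.} The coefficients in $O$ sum to zero, so replacing $T$ by $\chi$ gives exactly $G$. Every term has $v\le k$. By Lemma~\ref{lem:mse} and \eqref{eq:g},
\[
\Abs{O-G}_\omega\le\frac CL\sum_jL^{1-b_j}\le CL^{-\beta}.
\]

\emph{Bias.} Replace $\rho_j^{a_j}$ by $g_j(\rho_j)$ for one $j$ at a time. For $i\ne j$, both $\rho_i^{a_i}$ and $g_i(\rho_i)$ have Schatten $(1/b_i)$-norm at most $C$. Let $s=\max\{0,1-\sum_{i\ne j}b_i\}$. If $s>0$, then $a_i<1$ for all $i\ne j$, and $a_j-s=q-1$. If $s=0$, then $a_j-s=a_j$. In both cases $a_j-s\ge\beta$. By \eqref{eq:tail} and $\tr\rho_j=1$,
\[
\Abs{\rho_j^{a_j}-g_j(\rho_j)}_{1/s}\le CL^{s-a_j}\le CL^{-\beta}.
\]
Since $s+\sum_{i\ne j}b_i\ge1$, H\"older's inequality and the monotonicity of Schatten norms bound the effect of this replacement by $CL^{-\beta}$.

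Thus $\Abs{O-F}_\omega\le Cn^{-\beta/2}$. We estimate the real and imaginary parts of $F$ by measuring $\Re O$ and $\Re(-iO)$ on separate batches.
\end{proof}

\subsection{Lower bound}

\begin{theorem}\label{thm:prod-lb}
Estimating $F$ to within $\eps$ requires $\Omega(1/\eps^2)$ samples and $\widetilde\Omega(1/\eps^{2/\beta})$ samples.
\end{theorem}

\begin{proof}
If all the states equal $\rho$, then $F=\tr(\rho^q)$, and Theorem~\ref{thm:spec-lb} gives the first bound. For $\beta<1$, we apply Corollaries~\ref{cor:bern} and~\ref{cor:hard} with $\eta=1$. There are two cases.
\begin{enumerate}
\item $\beta=q-1$. Let all the states be $\rho_{U,A}$. Then $F=2^{-q}d^{-\beta}Y$, where $Y=\tr h_q(A)/d$.
\item $\beta=a_j$. Then $k\ge2$. Let $\rho_j=\rho_{U,A}$, and let all the other states be the pure state $\ket\varphi=\frac1{\sqrt2}(\ket0+\ket1)\otimes\ket1$. Then
\[
F=\bra\varphi\rho_{U,A}^\beta\ket\varphi=\tfrac12(2d)^{-\beta}Y,\qquad Y=\bra1Uh_\beta(A)U^\dagger\ket1.
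\]
Over Haar-random $U$, $Y$ has mean $\tr h_\beta(A)/d$ and variance at most $\Abs{h_\beta(A)}^2/(d+1)$.
\end{enumerate}
In both cases, an estimate of $F$ gives $Y$ to within $C\eps d^\beta$. So Corollary~\ref{cor:hard} applies with some $d=\widetilde\Theta(\eps^{-1/\beta})$.
\end{proof}

\section{The Case of the Partial Transpose}

Let $\rho$ be a state on $\mathsf A\otimes\mathsf B$, and let $\Gamma$ denote the transpose on every copy of $\mathsf B$. This map preserves the trace and the Hilbert--Schmidt norm. Hence $M=\rho^\Gamma$ satisfies $\tr M=1$ and $\tr(M^2)\le1$.

\subsection{Upper bound}

\begin{theorem}\label{thm:pt}
From $O(\log^2(1/\eps)/\eps^4)$ samples of $\rho$, one can output $\hat\lambda$ with $\max_j\abs{\hat\lambda_j-\lambda_j(\rho^\Gamma)}\le\eps$.
\end{theorem}

Let $T(t)$ be the transfer matrix on $n$ copies of $\mathsf A\otimes\mathsf B$, with all signs equal to $+1$. We need the following bound.

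\begin{lemma}\label{lem:pt}
Let $\omega=\rho^{\otimes n}$, $\abs t\ge1$, and $w=t^2/\sqrt n$. Then $\Abs{T(t)^\Gamma-\tr(e^{itM}-I)}_\omega^2\le9w^2e^{5w}$.
\end{lemma}

\begin{proof}
Put $\theta=t/n$, $v=t^2/n$, and $B=I+i\theta M$. Averaging a sample of $T(t)^\Gamma$ against $\rho$ amounts to averaging that sample of $T(t)$ against $M$, and then transposing the remaining copies of $\mathsf B$. In particular, the mean of $T(t)^\Gamma$ is $\tr(B^n-I)$. The bias bound \eqref{eq:bias} still holds, since its proof needs only that $M$ is Hermitian with $\tr(M^2)\le1$.

Fix $J$ with $\abs J=p\ge1$. Average over the samples outside $J$, and discard the terms that act trivially on some sample in $J$. By \eqref{eq:cycle},
\[
\Abs{\Pi_JT(t)^\Gamma\ket\Omega}\le\abs\theta^p\,\Abs{((B^{m_1}\otimes\dots\otimes B^{m_p})W)^\Gamma},
\]
where $m_j\ge0$ and $\sum_jm_j=n-p$. The shift factors as $W=W_{\mathsf A}\otimes W_{\mathsf B}$. For every operator $G$,
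\[
(GW)^\Gamma=W_{\mathsf B}^{\mathsf T}\,G^\Gamma\,W_{\mathsf A}.
\]
This is immediate when $G$ is a product across $\mathsf A^{\otimes p}$ and $\mathsf B^{\otimes p}$, and it extends by linearity. The shifts are unitary, so the last norm equals $\prod_j\Abs{(B^{m_j})^\Gamma}$. Each factor satisfies
\[
\Abs{(B^m)^\Gamma}\le1+\Abs{B^m-I}_2\le(1+m\abs\theta)(1+\theta^2)^{m/2},
\]
where we used $\Abs M_2\le1$. By the inequality of arithmetic and geometric means, the product is at most $e^{v/2}(1+\abs t/p)^p$.

Now apply \eqref{eq:hoeff}. Using $(1+\abs t/p)^{2p}\le4^p(1+(t/p)^{2p})$ and $vt^2=w^2$, the variance is at most
\[
e^v\sum_{p\ge1}\frac{(4v)^p}{p!}\Bigl(1+\frac{t^{2p}}{p^{2p}}\Bigr)\le e^v\bigl(e^{4v}-1+(e^{2w}-1)^2\bigr)\le8w^2e^{5w}.
\]
The last step uses $v\le\min\{w,w^2\}$. The adjoint obeys the same bound, as in Lemma~\ref{lem:mse}. The squared bias is at most $w^2e^w/4$.
\end{proof}

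\begin{proof}[Proof of Theorem~\ref{thm:pt}]
Use batches of $n=100L^2$ samples, and let $T_m=T(m)^\Gamma$. Write $x=m^2/L$, so that $w=x/10$. Lemma~\ref{lem:pt} bounds the mean squared error by
\[
0.09\,x^2e^{x/2}\le\tfrac14xe^{3x/4},
\]
because $x\le(4/e)e^{x/4}$. This is \eqref{eq:hyp}, so Lemma~\ref{lem:spec} applies. Replace $\eps$ by $\eps/8$.
\end{proof}

\subsection{Lower bound}

\begin{theorem}\label{thm:pt-lb}
Estimating $\lambda_{\min}(\rho^\Gamma)$ to within $\eps$ requires $\Omega(1/\eps^4)$ samples, even for pure states of local dimension $O(1/\eps^2)$.
\end{theorem}

\begin{proof}
Let $d=\lfloor1/(200\eps^2)\rfloor$. Apply Lemma~\ref{lem:hard} with $\ell=\eta=1$ and $K=0$, where $\mu_b$ is the point mass at $b\in\{0,1\}$. By Fact~\ref{fact:hel}, at most $d^2/50$ samples of $\rho_{U,A}$ identify a uniformly random $b$ with probability at most $5/8$.

Each sample of $\rho_{U,A}$ can be turned into a sample of $\tau=\frac12\proj\perp\oplus\frac12\rho_{U,A}$, where $\ket\perp$ is an additional basis vector. By Fact~\ref{fact:pur}, these can be turned into equally many samples of a random purification $\psi$ of $\tau$.

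If $\tau$ has eigenvalues $\alpha_1\ge\alpha_2\ge\cdots$, the Schmidt decomposition shows that $\psi^\Gamma$ has eigenvalues $\alpha_i$ and $\pm\sqrt{\alpha_i\alpha_j}$ for $i<j$. Here $\alpha_1=1/2$ and $\alpha_2=(1+b)/(4d)$. Thus
\[
\lambda_{\min}(\psi^\Gamma)=-\sqrt{\frac{1+b}{8d}}.
\]
The two values differ by more than $2\eps$. An estimator therefore identifies $b$ with probability at least $2/3$, so it uses more than $d^2/50$ samples.
\end{proof}

\end{document}
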